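\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RZ}{\mathbb{R}^{\mathbb{Z}}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Fb}{\overline{F}}
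\newcommand{\ud}{\mathrm{d}}
\newcommand{\vep}{\varepsilon}

\title{Hidden regular variation of infinite order moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_k=\sum_{l\ge0}\psi_lZ_{k-l}$, where $\psi_0\ne0$ and the i.i.d.\
innovations are regularly varying with index $\alpha$ and are either
nonnegative or have two tails of the same order. Resnick and Roy proved
regular variation of $(X_k)$ in sequence space under a summability
condition and left hidden regular variation open. Assuming only that
the series converges almost surely, we approximate the tail of $(X_k)$
at every order, with a power rate of error. We deduce a necessary and
sufficient condition for the Resnick--Roy limit, and show that the same
condition gives the limit theorems of all higher orders. In the product
topology the number of non-zero limits is infinite for ARMA processes,
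but it can also be any positive integer, so hidden regular variation
can fail. If $\sum|\psi_l|^r<\infty$ for some $r<\alpha$, the limits of
all orders exist and are non-zero in a suitable weighted sequence space.
\end{abstract}

\maketitle

\section{Introduction}

This paper describes the higher order tail behavior, in sequence space,
of the moving average $\bX=(X_k,k\in\Z)$ given by
\[
X_k=\sum_{l=0}^{\infty}\psi_lZ_{k-l},\qquad k\in\Z .
\]
Throughout, the coefficients are real constants with $\psi_0\neq0$, and
the series converges almost surely. The $Z_i$ are i.i.d.\ and regularly
varying with index $\alpha>0$, and they are either nonnegative or have
two tails of the same order. The first order theory goes back to
\cite{cline,DR}. The standard sufficient conditions are those of
Mikosch and Samorodnitsky \cite{MS}: $\sum|\psi_l|^r<\infty$ for some
$r<\alpha$ with $r\le2$, and centered innovations if $\alpha>1$. For
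random matrix coefficients see \cite{HS}, and for Banach spaces see
\cite{MeS}. Conditions involving the slowly varying part of the tail
were studied, in one dimension, in \cite{DZ}.

Hidden regular variation \cite{R02} concerns events that are null for
the first order limit measure. One deletes a closed cone carrying that
measure and seeks a second limit under a smaller scaling. The
$\bM_\bO$-convergence of \cite{HL,LRR} allows this step to be repeated
in infinite dimensional spaces. Hierarchies of limits have been found
for i.i.d.\ sequences, L\'evy processes and random walks \cite{LRR,RBZ},
for point processes \cite{DTW}, and for linear maps and sums of random
vectors \cite{DFK,DF}. The dependence of such statements on the
topology and on the choice of bounded sets is treated in \cite{BMM}.

The closest work is that of Resnick and Roy \cite{RR}, who take
nonnegative coefficients and innovations. Their main theorem
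\cite[Theorem 3.5]{RR} says that $\bX$ is regularly varying in
$\R_+^\Z$ if $\sum\psi_l^\delta<\infty$ for some
$\delta<\alpha\wedge1$. For moving averages of finite order they also
obtain hidden regular variation of every order \cite[Theorem 3.4]{RR}.
They leave this open for infinite order, where the filter is
discontinuous and the cone of paths produced by $j$ innovations need not
be closed. For instance, if $\psi_l=\rho^l$ with $0<\rho<1$, a shock of
size $\rho^{-n}$ at time $-n$ produces a path converging to
$(\rho^k,k\in\Z)$, which no finite set of shocks produces. We know of no
later solution of this problem.

We solve it as follows. Let $\bD_j$ be the closure of the cone just
mentioned. With no summability assumption, the rescaled law of $\bX$
away from $\bD_j$ is approximated, with a power rate of error, by the
$(j+1)$st convolution power of a one-jump measure. This gives a
necessary and sufficient condition (U) for the limit of \cite{RR}, and
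the same condition yields the limits of all higher orders
(Theorem~\ref{thm:main}). It holds automatically if $\alpha>2$ or if the
innovations have Pareto tails. Under (U), the number of non-zero limits
is infinite for ARMA processes and for nonnegative innovations with
nonnegative monotone coefficients. But every finite number occurs too,
and for nonnegative innovations and almost every coefficient sequence
with $0<\psi_l<2^{-l}$ there is no hidden regular variation in the
product topology (Theorem~\ref{thm:depth}). A finer topology removes the
obstruction. If $\sum|\psi_l|^r<\infty$ for some $r<\alpha$, the finite
order theorem of \cite{RR} extends in full to a weighted sequence space
(Theorem~\ref{thm:weighted}).

Section 2 recalls $\bM_\bO$-convergence and gives a convenient class of
test functions. Section 3.1 proves the approximation for general series
of independent terms. Splitting such a series by its number of large
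terms is a classical device, used at higher orders in \cite{LRR,RBZ},
and we control the small terms by the method of Hoffmann-J\o rgensen
\cite{HJ}. Section 3.2 sets up the moving average, and Sections
3.3--3.5 contain the three theorems described above.

\section{Background on $\bM_\bO$-convergence and regular variation}

The definitions below follow \cite{LRR}. For Potter's bounds, Karamata's
theorem and other facts on regularly varying functions see \cite{BGT}.

\subsection{$\bM_\bO$-convergence}

Let $(\bS,d)$ be a complete separable metric space, let $\bC\subset\bS$
be closed and nonempty, and put $\bO=\bS\setminus\bC$. A set is
\emph{bounded away} from $\bC$ if its distance to $\bC$ is positive.
Write $\bM(\bO)$ for the Borel measures on $\bO$ that are finite on all
such sets, and $\sC(\bO)$ for the bounded continuous functions
$f:\bS\to[0,\infty)$ with support bounded away from $\bC$. Then
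$\mu_t\to\mu$ in $\bM(\bO)$ means that $\int f\,\ud\mu_t\to\int
f\,\ud\mu$ for all $f\in\sC(\bO)$. In this case $\mu_t(A)\to\mu(A)$ for
Borel sets $A$ bounded away from $\bC$ with $\mu(\partial A)=0$
\cite[Theorem 2.1]{LRR}. Measures on $\bS$ are restricted to $\bO$
without comment.

For us $\bS$ is either a separable Banach space or the space $\RZ$ with
the metric
\[
d(\bx,\by)=\sum_{k\in\Z}2^{-|k|-1}\bigl(|x_k-y_k|\wedge1\bigr).
\]
A \emph{seminorm of $\bS$} means the norm in the first case, and one of
the seminorms $\|\bx\|_{[M]}=\max_{|k|\le M}|x_k|$, $M\ge0$, in the
second. Put $\|\bx-\bC\|=\inf_{\by\in\bC}\|\bx-\by\|$. Let $\sL(\bC)$ be
the class of bounded $f:\bS\to[0,\infty)$ for which there are a seminorm
$\|\cdot\|$ of $\bS$ and $\vep>0$ such that $f$ is Lipschitz for
$\|\cdot\|$ and $f(\bx)=0$ whenever $\|\bx-\bC\|\le\vep$.

\begin{lemma}\label{lem:test}
We have $\sL(\bC)\subset\sC(\bO)$. If $\mu_t\in\bM(\bO)$ and $\mu$ is a
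Borel measure on $\bO$ with $\int f\,\ud\mu_t\to\int f\,\ud\mu<\infty$
for all $f\in\sL(\bC)$, then $\mu\in\bM(\bO)$ and $\mu_t\to\mu$ in
$\bM(\bO)$.
\end{lemma}

\begin{proof}
In $\RZ$,
\[
2^{-M-1}\bigl(\|\bx-\by\|_{[M]}\wedge1\bigr)\le d(\bx,\by)
\le\tfrac32\|\bx-\by\|_{[M]}+2^{-M}.
\]
The left inequality gives the inclusion. By the right one, for each set
$A$ bounded away from $\bC$ there are a seminorm and $\vep>0$ with
$\|\bx-\bC\|\ge2\vep$ on $A$. Both facts are trivial in a Banach space.
Thus $\chi(\bx)=1\wedge(\|\bx-\bC\|/\vep-1)^+$ belongs to $\sL(\bC)$ and
equals $1$ on $A$, so $\mu(A)<\infty$. If $g\ge0$ is bounded and
Lipschitz for some seminorm, then $g\chi\in\sL(\bC)$. Hence the finite
measures $\chi\mu_t$ converge weakly to $\chi\mu$. In $\RZ$ this uses
that weak convergence is determined by the finite dimensional marginals
\cite[Section 2]{Bill}. For $f\in\sC(\bO)$, take $A$ to be the support
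of $f$, so that $f=f\chi$.
\end{proof}

If all measures and $\bC$ lie in $\R_+^\Z$, convergence in
$\bM(\RZ\setminus\bC)$ is the same as convergence in
$\bM(\R_+^\Z\setminus\bC)$, the setting of \cite{RR}. Indeed, test
functions extend by composition with the contraction $\bx\mapsto\bx^+$.

\subsection{Regular variation and hidden regular variation}

\begin{definition}
Let $\bC$ be a closed cone. A random element $\bX$ of $\bS$ is
\emph{regularly varying} on $\bS\setminus\bC$, with scaling function
$a(t)\to\infty$ and limit measure $\nu\ne0$, if
$tP[\bX/a(t)\in\cdot]\to\nu$ in $\bM(\bS\setminus\bC)$. It has
\emph{hidden regular variation} if it is regularly varying on
$\bS\setminus\{\zero\}$ with a scaling function $a$, and also on some
$\bS\setminus\bC$ with a scaling function that is $o(a(t))$.
\end{definition}

For $\nu\in\bM(\bS\setminus\{\zero\})$ we write $\nu^{*n}$ for the image
of the product measure $\nu^{\otimes n}$ under addition.

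\section{Main results}

\subsection{Series of independent heavy-tailed terms}

Let $(Z_i,i\in\Z)$ be i.i.d., and let $\Fb(u)=P[|Z_0|>u]$ be regularly
varying with index $-\alpha<0$. We assume one of the following:
\begin{itemize}
\item $Z_0\ge0$, in which case we put $p=1$ and $K=[0,\infty)$;
\item $P[Z_0>u]/\Fb(u)\to p\in(0,1)$, in which case we put $K=\R$.
\end{itemize}
Then $P[Z_0/u\in\cdot]/\Fb(u)\to\nu_\alpha$ in
$\bM(\R\setminus\{0\})$, where $\nu_\alpha(x,\infty)=px^{-\alpha}$ and
$\nu_\alpha(-\infty,-x)=(1-p)x^{-\alpha}$ for $x>0$. Choose $b(t)$ with
$t\Fb(b(t))\to1$, and read $\Fb(u/0)$ as $0$.

In this subsection $(\bv_i,i\in\Z)$ are arbitrary vectors of $\bS$, with
$\|\bv_0\|>0$ for each seminorm of $\bS$. We assume that
\begin{equation}\label{eq:series}
\bX=\sum_{i\in\Z}Z_i\bv_i\quad\text{converges a.s.\ in $\bS$, in the
order }i=0,1,-1,2,-2,\dots .
\end{equation}
Define $\bD_0=\{\zero\}$ and
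\begin{equation}\label{eq:defs}
\begin{aligned}
\bD_j&=\operatorname{cl}\Bigl\{\sum_{i\in I}z_i\bv_i:\ |I|\le j,\
z_i\in K\Bigr\},\\
\Lambda_u&=\sum_{i\in\Z}P[Z_0\bv_i/u\in\cdot]\quad\text{on }
\bS\setminus\{\zero\}.
\end{aligned}
\end{equation}
Note that $\bD_j+\bD_k\subset\bD_{j+k}$. For a given seminorm put
$G(u)=\sum_i\Fb(u/\|\bv_i\|)$.

\begin{theorem}\label{thm:series}
Assume \eqref{eq:series}.

{\rm(i)} Let $j\ge0$ and $f\in\sL(\bD_j)$, and form $G$ with the
seminorm attached to $f$. If $0<\eta\le1$ and $\eta<\alpha$, then as
$u\to\infty$,
\begin{equation}\label{eq:approx}
Ef(\bX/u)=\frac1{(j+1)!}\int f\,\ud\Lambda_u^{*(j+1)}
+O\bigl(G(u)^{j+1}u^{-\eta}\bigr).
\end{equation}

{\rm(ii)} Let $a(t)\to\infty$ and $\nu\in\bM(\bS\setminus\{\zero\})$.
Then $tP[\bX/a(t)\in\cdot]\to\nu$ in $\bM(\bS\setminus\{\zero\})$ if and
only if $t\Lambda_{a(t)}\to\nu$ in that space. In this case, for every
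$j\ge0$,
\begin{equation}\label{eq:conv}
tP\bigl[\bX/a(t^{1/(j+1)})\in\cdot\bigr]\to\frac{\nu^{*(j+1)}}{(j+1)!}
\quad\text{in }\bM(\bS\setminus\bD_j).
\end{equation}
\end{theorem}

\begin{remark}
Convolution powers are familiar limits in Poisson models; compare
\cite[Theorem 3.1]{DTW}. In the series \eqref{eq:series} an index cannot
be used twice, but this calls for no correction, because the terms with
a repeated index lie in the deleted cone.
\end{remark}

The proof rests on the following estimate. Fix a seminorm, and let
$\xi_1,\xi_2,\dots$ be the terms of \eqref{eq:series} in their order of
summation. Put $V=\sup_{m\le n}\|\xi_m+\dots+\xi_n\|$, and let $V_s$ be
the same supremum for the truncated terms
$\xi_n\mathbf 1\{\|\xi_n\|\le s\}$.

\begin{lemma}\label{lem:small}
The function $G$ is finite and regularly varying with index $-\alpha$.
As $s\to\infty$, $P[V>s]=O(G(s))$ and $P[V_s>4Ns]=O(G(s)^N)$ for each
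integer $N\ge1$. In particular $EV^r<\infty$ for $0<r<\alpha$.
\end{lemma}

\begin{proof}
Since $\|\xi_n\|\to0$ a.s., the second Borel--Cantelli lemma gives
$G(u)<\infty$ for all $u>0$. Hence the $\|\bv_i\|$ are bounded. So
$\Fb(\lambda u/\|\bv_i\|)/\Fb(u/\|\bv_i\|)\to\lambda^{-\alpha}$
uniformly over the $i$ with $\|\bv_i\|>0$, and $G$ is regularly varying.

Put $g(s)=P[V>s]$, which tends to $0$ by \eqref{eq:series}. If $V\le s$,
no term is changed by truncation, and so $P[V_s>s]\le g(s)$. Let $S_n$
be the truncated partial sums, with $S_0=\zero$, and define $\tau_0=0$ and
\[
\tau_{k+1}=\inf\{n>\tau_k:\|S_n-S_{\tau_k}\|>s\}.
\]
Given $\tau_k=m$, the event $\{\tau_{k+1}<\infty\}$ depends only on the
terms after $\xi_m$, and its probability is at most $P[V_s>s]$. Thus
$P[\tau_N<\infty]\le g(s)^N$. Each completed step has length at most
$2s$. So $\tau_N=\infty$ implies $\sup_n\|S_n\|\le2Ns$, and therefore
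\begin{equation}\label{eq:HJ}
P[V_s>4Ns]\le g(s)^N .
\end{equation}
Since $P[V\ne V_s]\le G(s)$, the case $N=2$ gives
$g(8s)\le G(s)+g(s)^2$. Choose $C$ and $s_0$ with $G(s)\le CG(8s)$ and
$Cg(s)\le1/2$ for $s\ge s_0$. Then $h=g/G$ satisfies
$h(8s)\le C+h(s)/2$ for $s\ge s_0$. It is bounded on $[s_0,8s_0]$, hence
on $[s_0,\infty)$. Thus $g=O(G)$, and \eqref{eq:HJ} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:series}]
(i) Put $n=j+1$. We may suppose that $0\le f\le1$. Let $L$ be the
Lipschitz constant of $f$, and let $f(\bx)=0$ when
$\|\bx-\bD_j\|\le\vep$. For finite $I\subset\Z$ write
$\bX_I=\sum_{i\in I}Z_i\bv_i$.

Expand $\Lambda_u^{*n}$ as a sum over ordered $n$-tuples of indices.
Since $K+K\subset K$, a tuple with a repeated index gives a measure
carried by $\bD_j$, where $f$ vanishes. The function $f$ also vanishes
at any sum in which one of the $n$ summands is $\zero$. Hence
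\begin{equation}\label{eq:expand}
\frac1{n!}\int f\,\ud\Lambda_u^{*n}=\sum_{|I|=n}Ef(\bX_I/u).
\end{equation}

Let $s=\vep u/(4(n+1))$ and $A=\{i:\|Z_i\bv_i\|>s\}$. The set $A$ is
a.s.\ finite, and by independence
\begin{equation}\label{eq:count}
\sum_{|I|=k}P[I\subset A]\le G(s)^k,\qquad k\ge1 .
\end{equation}
In particular $P[|A|>n]\le G(s)^{n+1}$. If $|A|<n$, then
$\bX_A/u\in\bD_j$ and $\|\bX-\bX_A\|\le V_s$, so $f(\bX/u)>0$ forces
$V_s>\vep u=4(n+1)s$. By Lemma~\ref{lem:small},
\begin{equation}\label{eq:exactn}
Ef(\bX/u)=\sum_{|I|=n}E\bigl[f(\bX/u);A=I\bigr]+O\bigl(G(s)^{n+1}\bigr).
\end{equation}

Now fix $I$ with $|I|=n$. If some $i\in I$ is not in $A$, then $\bX_I/u$
is within $s/u<\vep$ of $\bX_{I\setminus\{i\}}/u\in\bD_j$. Therefore
$Ef(\bX_I/u)=E[f(\bX_I/u);I\subset A]$. The vector $\bX-\bX_I$ and the
set $A\setminus I$ are independent of $(Z_i,i\in I)$, and
$\|\bX-\bX_I\|\le(n+1)V$. It follows that
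\begin{align*}
\bigl|E[f(\bX/u);A=I]&-Ef(\bX_I/u)\bigr|\\
&\le E\bigl[1\wedge(L\|\bX-\bX_I\|/u);\,I\subset A\bigr]
 +P[I\subset A,\ A\setminus I\ne\emptyset]\\
&\le P[I\subset A]\Bigl(\bigl(L(n+1)/u\bigr)^\eta EV^\eta+G(s)\Bigr).
\end{align*}
Sum over $I$ using \eqref{eq:count}. Since $EV^\eta<\infty$,
$G(s)=O(G(u))$ and $G(u)=O(u^{-\eta})$, the relations \eqref{eq:expand}
and \eqref{eq:exactn} give \eqref{eq:approx}.

(ii) Fix a seminorm and take $\chi\in\sL(\{\zero\})$ equal to $1$ on
$\{\|\bx\|\ge1\}$. Then $\int\chi\,\ud\Lambda_u\ge G(u)$, and by (i)
also $E\chi(\bX/u)\ge(1-o(1))G(u)$. So either of the two convergence
assumptions implies $tG(a(t))=O(1)$. Consequently, for $f\in\sL(\bD_j)$
and $\lambda_t=t\Lambda_{a(t)}$, part (i) gives
\begin{equation}\label{eq:lambda}
t^{j+1}Ef(\bX/a(t))=\frac1{(j+1)!}\int f\,\ud\lambda_t^{*(j+1)}+o(1).
\end{equation}
The case $j=0$ and Lemma~\ref{lem:test} prove the equivalence.

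Suppose $\lambda_t\to\nu$. The measures $\lambda_t$ are carried by the
closed set $\bD_1$, and hence so is $\nu$. Let $f\in\sL(\bD_j)$, with
seminorm $\|\cdot\|$ and margin $\vep$. A sum of $j$ points of $\bD_1$
lies in $\bD_j$. So for $\bx_0,\dots,\bx_j\in\bD_1$ we have
$f(\bx_0+\dots+\bx_j)=0$ as soon as one $\|\bx_k\|\le\vep$. Take
$\chi\in\sL(\{\zero\})$ equal to $1$ on $\{\|\bx\|\ge\vep\}$. The finite
measures $\chi\lambda_t$ converge weakly to $\chi\nu$, and so do their
product powers. Thus
\[
\int f\,\ud\lambda_t^{*(j+1)}=\int f\,\ud(\chi\lambda_t)^{*(j+1)}
\to\int f\,\ud(\chi\nu)^{*(j+1)}=\int f\,\ud\nu^{*(j+1)}<\infty .
\]
Insert this in \eqref{eq:lambda}, replace $t$ by $t^{1/(j+1)}$, and
apply Lemma~\ref{lem:test}.
\end{proof}

We shall also need a lower bound.

\begin{lemma}\label{lem:lower}
If an open set $U$ meets $\bD_j$, then
$\liminf_{u\to\infty}P[\bX/u\in U]/\Fb(u)^j>0$.
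\end{lemma}

\begin{proof}
The set $U$ contains a point $\sum_{i\in I}z_i\bv_i$ with $|I|\le j$ and
$z_i\in K\setminus\{0\}$. Choose open intervals $B_i\ni z_i$ bounded
away from $0$, and a neighborhood $W$ of $\zero$, such that
$\sum_{i\in I}B_i\bv_i+W\subset U$. By independence,
\[
P[\bX/u\in U]\ge P[(\bX-\bX_I)/u\in W]\prod_{i\in I}P[Z_i/u\in B_i]
\sim\Fb(u)^{|I|}\prod_{i\in I}\nu_\alpha(B_i),
\]
and each $\nu_\alpha(B_i)$ is positive.
\end{proof}

\subsection{The MA($\infty$) process and its cones}

From now on $(\psi_l,l\ge0)$ are real constants such that
\begin{itemize}
\item[(A1)] $\psi_0\ne0$,
\item[(A2)] the series $\sum_{l\ge0}\psi_lZ_{-l}$ converges almost surely.
\end{itemize}
Put $\psi_l=0$ for $l<0$ and $\bv_i=(\psi_{k-i},k\in\Z)$. By (A2),
\eqref{eq:series} holds in $\RZ$, and its sum is the moving average
$\bX$. By (A1), the $\bv_i$ are linearly independent.

Let $\bC_{\le j}$ and $\bC_{=j}$ be the sets of $\bz\in K^\Z$ with at
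most $j$ and exactly $j$ non-zero entries, and put
$\bT\bz=\sum_iz_i\bv_i$ for such $\bz$. The symbol $\bD_j$ now denotes
the closure of $\bT(\bC_{\le j})$ in $\RZ$. The candidate limit measures
are
\begin{equation}\label{eq:nuj}
\nu^{(j)}(\cdot)=\sum_{i_0<\dots<i_j}\int\mathbf 1\Bigl\{\sum_{k=0}^j
z_k\bv_{i_k}\in\cdot\Bigr\}\,\nu_\alpha(\ud z_0)\cdots\nu_\alpha(\ud z_j).
\end{equation}
As in \eqref{eq:expand},
\begin{equation}\label{eq:nujconv}
\nu^{(j)}=(\nu^{(0)})^{*(j+1)}/(j+1)!\quad\text{outside }\bT(\bC_{\le j}).
\end{equation}
Finally, put
\[
H(u)=\sum_{l\ge0}\Fb(u/|\psi_l|).
\]
This is the function $G$ for the seminorm $\|\cdot\|_{[0]}$, so it is
finite and regularly varying with index $-\alpha$. For
$\|\cdot\|_{[M]}$ we have $H\le G\le(2M+1)H$. Two further conditions
will appear, and will be assumed only where stated:
\begin{itemize}
\item[(U)] $\sum_l|\psi_l|^\alpha<\infty$ and
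$H(u)/\Fb(u)\to\sum_l|\psi_l|^\alpha$ as $u\to\infty$;
\item[(S)] $\sum_l|\psi_l|^r<\infty$ for some $r\in(0,\alpha)$.
\end{itemize}

The cone $\bT(\bC_{\le j})$ can fail to be closed only because of shocks
in the remote past. To make this precise, consider a sequence
\[
\bx^n=\sum_{s=1}^jz^n_s\bv_{i^n_s},\qquad i_1^n<\dots<i_j^n,\quad z^n_s\in K .
\]
After passing to a subsequence, each $i_s^n$ tends to $-\infty$, is
constant, or tends to $+\infty$. Let $\by^n$ be the sum of the terms of
the first kind.

\begin{lemma}\label{lem:past}
If $\bx^n\to\bx$ and $\by^n\to\zero$ coordinatewise, then
$\bx\in\bT(\bC_{\le j})$.
\end{lemma}

\begin{proof}
Each coordinate of a term of the third kind is eventually zero. So the
sum of the terms of the second kind converges to $\bx$. It lies in a
fixed set $\sum_{i\in I}K\bv_i$ with $|I|\le j$, which is closed because
the $\bv_i$ are linearly independent.
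\end{proof}

\subsection{Hidden regular variation of the MA($\infty$) process}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}.

{\rm(i)} For every $j\ge0$, $f\in\sL(\bD_j)$ and $0<\eta<\alpha\wedge1$,
\[
Ef(\bX/u)=\frac1{(j+1)!}\int f\,\ud\Lambda_u^{*(j+1)}
+O\bigl(H(u)^{j+1}u^{-\eta}\bigr).
\]
If $f$ is not identically zero on $\bD_{j+1}$, the relative error of
this approximation is $O(u^{-\eta})$.

{\rm(ii)} If $\bX$ is regularly varying on $\RZ\setminus\{\zero\}$, with
any scaling function $a$ and limit measure $\nu$, then \eqref{eq:conv}
holds for every $j\ge0$.

{\rm(iii)} The following statements are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(U)} holds.
\item[(b)] $P[|X_0|>u]/\Fb(u)\to\sum_l|\psi_l|^\alpha<\infty$.
\item[(c)] $tP[\bX/b(t)\in\cdot]\to\nu^{(0)}$ in
$\bM(\RZ\setminus\{\zero\})$.
\item[(d)] For every $j\ge0$,
\[
tP\bigl[\bX/b(t^{1/(j+1)})\in\cdot\bigr]\to\nu^{(j)}
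\quad\text{in }\bM(\RZ\setminus\bD_j).
\]
\end{itemize}
\end{theorem}

\begin{remark}
(i) Statement (c) is the conclusion of \cite[Theorem 3.5]{RR}. The
hypothesis used there, like that of \cite{MS}, implies (A2) and (S).
Condition (S) implies (U) by dominated convergence, since Potter's
bounds give
\begin{equation}\label{eq:potter}
\Fb(u/c)\le Cc^r\,\Fb(u),\qquad 0<c\le1,\quad u\ge u_0 .
\end{equation}

(ii) Often (U) follows from the mere existence of the process. By the
three series theorem, (A2) implies $\sum\psi_l^2<\infty$, and it implies
$\sum\psi_l<\infty$ if coefficients and innovations are nonnegative.
So (S) holds if $\alpha>2$, and in the nonnegative case if $\alpha>1$.
Next suppose that $u^\alpha\Fb(u)$ stays between two positive constants
for large $u$, as for Pareto and Student innovations. Then $H<\infty$
gives $\sum|\psi_l|^\alpha<\infty$, and \eqref{eq:potter} holds with
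$r=\alpha$. So (U) holds for every $\alpha$. This covers cases in which
(S) fails, such as $\alpha<1$ and $\psi_l\sim(l\log^2l)^{-1/\alpha}$.

(iii) As an illustration of (d), let $Z_0\ge0$, let $(\psi_l)$ be
nonnegative and nonincreasing, and assume (U). Every $\by\in\bD_1$ has
$y_0=0$ or $y_1\le y_0$, so $\{x_0>1,\ x_1-x_0>1\}$ is bounded away from
$\bD_1$. Only the index pairs $(-l,1)$, $l\ge0$, in \eqref{eq:nuj}
charge the closure of this set, and its boundary is null. Hence
\begin{multline*}
tP\bigl[X_0>b(t^{1/2}),\ X_1-X_0>b(t^{1/2})\bigr]\\
\to\psi_0^\alpha\sum_{l\ge0}\int_{\psi_lz>1}
\bigl(1+(\psi_l-\psi_{l+1})z\bigr)^{-\alpha}\nu_\alpha(\ud z).
\end{multline*}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The expansion in (i) and part (ii) are special cases of
Theorem~\ref{thm:series}. If $f$ is positive somewhere on $\bD_{j+1}$,
Lemma~\ref{lem:lower} gives $Ef(\bX/u)\ge c\Fb(u)^{j+1}$ for some $c>0$
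and all large $u$. The ratio $H/\Fb$ is slowly varying, so the expansion
with a slightly larger $\eta$ gives the relative error.

For (iii), apply (i) with $j=0$ to Lipschitz functions of $|x_0|$ that
bound the indicator of $\{|x_0|>1\}$ from above and below. For
$0<\vep<1$ this gives
\[
H((1+\vep)u)-o(H(u))\le P[|X_0|>u]\le H((1-\vep)u)+o(H(u)).
\]
Since $H$ is regularly varying,
\begin{equation}\label{eq:marg}
P[|X_0|>u]\sim H(u),
\end{equation}
and (a) and (b) are equivalent.

Assume (a). Each term of $H(u)/\Fb(u)$ converges to $|\psi_l|^\alpha$,
so
\[
\lim_{N\to\infty}\lim_{u\to\infty}\sum_{l>N}\Fb(u/|\psi_l|)/\Fb(u)=0.
\]
Because $\Fb(u/\|\bv_i\|_{[M]})\le\sum_{|k|\le M}\Fb(u/|\psi_{k-i}|)$,
it follows that for all $M$ and $\vep>0$,
\begin{equation}\label{eq:ui}
\lim_{N\to\infty}\limsup_{t\to\infty}\sum_{|i|>N}
tP\bigl[\|Z_0\bv_i\|_{[M]}>\vep b(t)\bigr]=0 .
\end{equation}
For $f\in\sL(\{\zero\})$ and each $i$ we have
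$tEf(Z_0\bv_i/b(t))\to\int f(z\bv_i)\,\nu_\alpha(\ud z)$. The limits are
summable since $\sum_i\|\bv_i\|_{[M]}^\alpha<\infty$, and \eqref{eq:ui}
allows us to sum the convergence over $i$. Thus
$t\Lambda_{b(t)}\to\nu^{(0)}$. Theorem~\ref{thm:series}(ii) and
\eqref{eq:nujconv} now give (d), which contains (c).

Assume (c). The set $\{|x_0|>1\}$ is bounded away from $\zero$, has
$\nu^{(0)}$-null boundary, and has $\nu^{(0)}$-measure
$\sum|\psi_l|^\alpha$. So this sum is finite, and by \eqref{eq:marg} it
is the limit of $H(b(t))/\Fb(b(t))$. Taking $t=1/\Fb(u)$, for which
$b(t)\sim u$, we obtain (a).
\end{proof}

The next example shows that neither (U) nor the hypothesis of part (ii)
follows from (A1) and (A2). Part (i) applies to it all the same.

\begin{example}
Let $\alpha<1$, $Z_0\ge0$ and $\Fb(u)=u^{-\alpha}(\log u)^{-2}$ for
large $u$. Let $Q$ be a set of positive integers containing the even
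ones. Put $\psi_0=1$ and $\psi_l=l^{-1/\alpha}\mathbf 1\{l\in Q\}$ for
$l\ge1$. Karamata's theorem gives
$E[1\wedge\psi_lZ_0]=O(l^{-1}\log^{-2}l)$, so (A2) holds. But
$\sum\psi_l^\alpha=\infty$, so (U) fails. Comparison with an integral
shows that for $0\le c<c'\le\infty$,
\begin{equation}\label{eq:ex}
\sum_{u^c<l\le u^{c'}}\Fb(ul^{1/\alpha})\sim\frac{u^{-\alpha}}{\log u}
\int_c^{c'}(1+s/\alpha)^{-2}\,\ud s .
\end{equation}
Choose $u_n\to\infty$ so fast that the intervals $I_n=(u_n^{1/n},u_n^n]$
are disjoint. Let $Q$ contain all integers of $I_n$ for even $n$, and
only the even integers of $I_n$ for odd $n$. By \eqref{eq:ex}, the
indices outside $I_n$ contribute $o(H(u_n))$ to $H(u_n)$. The argument
for \eqref{eq:marg}, applied to $x_0\wedge x_1$, gives
\[
P[X_0\wedge X_1>u]=\sum_{l\ge0}\Fb\bigl(u/(\psi_l\wedge\psi_{l+1})\bigr)
+o(H(u)).
\]
Hence $P[X_1>u_n\mid X_0>u_n]$ tends to $1$ along even $n$ and to $0$
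along odd $n$. So $(X_0,X_1)$ is not regularly varying, although $X_0$ is.
\end{example}

\subsection{The number of non-zero limit measures}

The limit in Theorem~\ref{thm:main}(iii)(d) gives a regular variation
property only if $\nu^{(j)}$ has mass outside $\bD_j$. This is governed by
\[
J=\inf\{j\ge1:\bD_{j+1}=\bD_j\}\in\{1,2,\dots,\infty\}.
\]
Let $B$ be the backward shift, $(B\bx)_k=x_{k-1}$. We call $\bX$ an ARMA
process if $\phi(B)\bv_0$ has finitely many non-zero entries for some
non-zero polynomial $\phi$.

\begin{theorem}\label{thm:depth}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(U)}.

{\rm(i)} For $0\le j<J$, $\bX$ is regularly varying on
$\RZ\setminus\bD_j$ with scaling function $b(t^{1/(j+1)})$, and the
limit measure has support $\bD_{j+1}\setminus\bD_j$. If $J<\infty$, then
$\bD_j=\bD_J$ for $j\ge J$ and $\bX\in\bD_J$ almost surely.

{\rm(ii)} If $\bC$ is closed and $tP[\bX/b(t^{1/(j+1)})\in\cdot]$
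converges in $\bM(\RZ\setminus\bC)$, then $\bC\supset\bD_j$.

{\rm(iii)} We have $J=\infty$ if $\bX$ is an ARMA process. We also have
$J=\infty$ if the innovations and coefficients are nonnegative and, for
some $C$ and $m$,
\begin{equation}\label{eq:growth}
\psi_l\le C(\psi_{l-1}+\dots+\psi_{l-m})\quad\text{for all large }l .
\end{equation}

{\rm(iv)} Let $Z_0\ge0$ and $m\ge1$. Put $\psi_{ml}=2^{-l}U_l$ for
$l\ge0$, and let the other coefficients be zero. For almost every
sequence $(U_l)$, with respect to the product of uniform laws on
$(0,1)$, we have $J=m$. For $m=1$ and almost every $(U_l)$, moreover,
$\bD_1=\R_+^\Z$ and $\bX$ has no hidden regular variation in $\RZ$.
\end{theorem}

\begin{remark}
By (i) and (ii), the hierarchy stops only when no probability is left,
and its cones cannot be made smaller. The coefficients in (iv) satisfy
the assumptions of \cite{RR} for every $\alpha$, so those assumptions do
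not imply hidden regular variation in the product topology. The
mechanism in (iv) is the existence of supercyclic vectors for shift
operators, that is, vectors whose scaled shifts are dense; see \cite{HW}.
\end{remark}

\begin{proof}
(i) The support of $\nu_\alpha$, as a measure on $\R$, is $K$. So the
term of \eqref{eq:nuj} with indices $i_0,\dots,i_j$ has support
$\sum_kK\bv_{i_k}$, and $\nu^{(j)}$ has support $\bD_{j+1}$. For $j<J$
the set $\bD_{j+1}\setminus\bD_j$ is nonempty, and the first claim
follows from Theorem~\ref{thm:main}. If $J<\infty$, then
$\bD_J+K\bv_i\subset\bD_{J+1}=\bD_J$ for all $i$. Hence $\bD_J$ contains
every finite sum $\sum z_i\bv_i$ with $z_i\in K$. Being closed, it
contains every $\bD_j$, and it contains $\bX$ almost surely.

(ii) Otherwise some open ball $U$ meets $\bD_j$ and is bounded away from
$\bC$. By Lemma~\ref{lem:lower},
$tP[\bX/b(t^{1/(j+1)})\in U]\ge ct^{1/(j+1)}\to\infty$, which
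contradicts convergence.

(iii) In the ARMA case $\phi(B)\bv_0$ is supported in $\{0,\dots,q\}$
for some $q$. It is non-zero, since $B^i\bv_0=\bv_i$ and these vectors
are linearly independent. The continuous map $\phi(B)$ sends $\bD_j$
into the closed set of sequences with at most $j(q+1)$ non-zero entries.
But it sends $\sum_{s=1}^N\bv_{s(q+1)}$ to a sequence with at least $N$
non-zero entries. So no $\bD_j$ contains all finite sums, and $J=\infty$.

In the second case we show that $\bT(\bC_{=j+1})\cap\bD_j=\emptyset$.
Suppose $\bx$ lies in this intersection, and take $\bx^n\to\bx$ and
$\by^n$ as in Lemma~\ref{lem:past}. For all sufficiently negative $k$ we
have $0\le y^n_k\le x_k^n\to x_k=0$. For each fixed $k$,
\eqref{eq:growth} gives $y^n_k\le C(y^n_{k-1}+\dots+y^n_{k-m})$ when $n$
is large. By induction on $k$, $\by^n\to\zero$ coordinatewise. So
$\bx\in\bT(\bC_{\le j})$, contrary to linear independence.

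(iv) First let $m=1$. Fix $M$, positive rationals $(x_k,|k|\le M)$ and a
rational $\vep>0$. Choose $c>0$ with $c2^kx_k<1$ for $|k|\le M$. The events
\[
\bigl\{|c^{-1}2^{-k}U_{l+k}-x_k|<\vep\text{ for all }|k|\le M\bigr\},
\qquad l=(2M+1)n,\ n\ge1,
\]
are independent and have the same positive probability, so almost surely
one of them occurs. The $k$th coordinate of $c^{-1}2^l\bv_{-l}$ is
$c^{-1}2^{-k}U_{l+k}$. As there are countably many choices of the data,
$\bD_1=\R_+^\Z$ almost surely, and $J=1$.

Suppose that $\bX$ is then regularly varying on $\RZ\setminus\bC$ with
scaling function $a$. The limit is non-zero and carried by
$\R_+^\Z=\bD_1$, so some ball bounded away from $\bC$ meets $\bD_1$.
Lemma~\ref{lem:lower} gives $t\Fb(a(t))=O(1)$, which rules out
$a(t)=o(b(t))$. By Theorem~\ref{thm:main}(iii), every scaling function
on $\RZ\setminus\{\zero\}$ is $O(b(t))$. So there is no hidden regular
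variation.

For general $m$, each $\bv_i$ is supported on one residue class modulo
$m$. The argument above shows that $\bD_1$ consists of all nonnegative
sequences supported on one class. Hence $\bD_j$ consists of all
nonnegative sequences supported on at most $j$ classes, and $J=m$.
\end{proof}

\subsection{Hidden regular variation in a weighted sequence space}

The failure in Theorem~\ref{thm:depth}(iv) arises because the product
topology does not register a huge shock in the remote past. For positive
weights $w=(w_k,k\in\Z)$, consider instead the separable Banach space
\[
\bS_w=\{\bx\in\RZ:w_kx_k\to0\text{ as }|k|\to\infty\},\qquad
\|\bx\|_w=\sup_kw_k|x_k| .
\]
Call $w$ \emph{admissible} if
\begin{itemize}
\item[(W1)] $\sum_kw_k^r<\infty$ for some $r\in(0,\alpha)$,
\item[(W2)] for some $C$, $|\psi_l|w_{i+l}\le Cw_i$ for all $i\in\Z$ and
$l\ge0$.
\end{itemize}

\begin{theorem}\label{thm:weighted}
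Assume {\rm(A1)} and {\rm(A2)}. Admissible weights exist if and only if
{\rm(S)} holds. If $w$ is admissible, then $\bX\in\bS_w$ almost surely,
and for every $j\ge0$ the cone $\bT(\bC_{\le j})$ is closed in $\bS_w$ and
\[
tP\bigl[\bX/b(t^{1/(j+1)})\in\cdot\bigr]\to\nu^{(j)}
\quad\text{in }\bM\bigl(\bS_w\setminus\bT(\bC_{\le j})\bigr).
\]
Each limit is non-zero and concentrates on $\bT(\bC_{=j+1})$.
\end{theorem}

\begin{remark}
The cones, scalings and limits have the same form as in the finite order
theorem of \cite{RR}. If $|\psi_l|\le C(1+l)^{-\beta}$ with
$\beta>1/\alpha$, one may take $w_k=(1+|k|)^{-\beta}$, because
$1+|i|\le(1+|i+l|)(1+l)$. This covers the coefficients of
Theorem~\ref{thm:depth}(iv). It also covers fractional filters with
$\psi_l\sim cl^{\gamma-1}$ and $(1-\gamma)\alpha>1$ whenever (A2) holds.
The general construction of $w$ below is the iteration of Rubio de
Francia \cite{RdF}.
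\end{remark}

\begin{proof}
\emph{Existence of weights.} Taking $i=-l$ in (W2) gives
$|\psi_l|\le Cw_{-l}/w_0$, so admissibility implies (S). Conversely, let
$\sigma=\sum_l|\psi_l|^r<\infty$ with $r<\alpha$. The positive operator
$(Rg)_i=\sum_l|\psi_l|^rg_{i+l}$ has norm at most $\sigma$ on
$\ell^1(\Z)$. Starting from $g^0_i=2^{-|i|}$, put
$g=\sum_{n\ge0}(2\sigma)^{-n}R^ng^0$. Then $g$ is positive and summable,
and $Rg\le2\sigma g$. So $w_i=g_i^{1/r}$ is admissible.

\emph{Convergence of the series.} Let $w$ be admissible, with $r$ as in
(W1). Since $w_k\to0$ and $(\psi_l)$ is bounded, $\bv_i\in\bS_w$. By
(W2), $\|\bv_i\|_w\le Cw_i$. The variables
\[
V^{(k)}=\sup_{m\le n}\Bigl|\sum_{l=m}^n\psi_lZ_{k-l}\Bigr|,\qquad k\in\Z,
\]
are identically distributed, and $E(V^{(0)})^r<\infty$ by
Lemma~\ref{lem:small} for the seminorm $\|\cdot\|_{[0]}$. Therefore
$\sum_k(w_kV^{(k)})^r<\infty$, and so $w_kV^{(k)}\to0$, almost surely.
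The partial sums of \eqref{eq:series} converge coordinatewise, and their
$k$th coordinates are bounded by $V^{(k)}$. Hence \eqref{eq:series}
holds in $\bS_w$.

\emph{Closedness.} Suppose $\bx^n\to\bx$ in $\bS_w$, with $\bx^n$ and
$\by^n$ as in Lemma~\ref{lem:past}. Norm convergence implies
$w_{k_n}x^n_{k_n}\to0$ whenever $|k_n|\to\infty$. The coordinate of
$\bx^n$ at $i_s^n$ is
$\psi_0z_s^n+\sum_{h<s}\psi_{i_s^n-i_h^n}z_h^n$, so (W2) gives
\[
|\psi_0|\,w_{i_s^n}|z_s^n|\le w_{i_s^n}|x^n_{i_s^n}|
+C\sum_{h<s}w_{i_h^n}|z_h^n| .
\]
The indices $s$ with $i_s^n\to-\infty$ form an initial segment of
$\{1,\dots,j\}$. By induction on $s$, $w_{i_s^n}z_s^n\to0$ for each of
them. Since $\|\bv_i\|_w\le Cw_i$, we get $\|\by^n\|_w\to0$, and
Lemma~\ref{lem:past} gives $\bx\in\bT(\bC_{\le j})$.

\emph{The limits.} We have $\sum_i\|\bv_i\|_w^r<\infty$. By
\eqref{eq:potter}, relation \eqref{eq:ui} therefore holds with
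$\|\cdot\|_w$ in place of $\|\cdot\|_{[M]}$. As in the proof of
Theorem~\ref{thm:main}, $t\Lambda_{b(t)}\to\nu^{(0)}$ in
$\bM(\bS_w\setminus\{\zero\})$. Now apply Theorem~\ref{thm:series}(ii)
in $\bS_w$, where the cones in \eqref{eq:defs} are the closed sets
$\bT(\bC_{\le j})$, and use \eqref{eq:nujconv}. Finally, $\nu^{(j)}$ is
a non-zero measure carried by $\bT(\bC_{=j+1})$, which is disjoint from
$\bT(\bC_{\le j})$ by linear independence.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:series} uses no balance between the two
tails of $Z_0$. With $K=\R$ it applies to any real innovations for which
$\Fb$ is regularly varying with negative index, and it allows non-causal
filters. The assumption $0<p<1$ for signed innovations serves for the
lower bound in Lemma~\ref{lem:lower} and for identifying the supports of
the limits.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BMM} B. Basrak, N. Milin\v{c}evi\'c and I. Molchanov,
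\emph{Foundations of regular variation on topological spaces},
arXiv:2503.00921.

\bibitem{Bill} P. Billingsley, \emph{Convergence of probability
measures}, 2nd ed., Wiley, 1999.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels,
\emph{Regular variation}, Cambridge University Press, 1987.

\bibitem{cline} D. B. H. Cline, \emph{Infinite series of random
variables with regularly varying tails}, Technical report, University of
British Columbia, 1983.

\bibitem{DF} B. Das and V. Fasen-Hartmann, \emph{Aggregating
heavy-tailed random vectors: from finite sums to L\'evy processes},
arXiv:2301.10423.

\bibitem{DFK} B. Das, V. Fasen-Hartmann and C. Kl\"uppelberg,
\emph{Tail probabilities of random linear functions of regularly varying
random vectors}, arXiv:1904.06824.

\bibitem{DR} R. A. Davis and S. I. Resnick, \emph{Limit theory for
moving averages of random variables with regularly varying tail
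probabilities}, Ann. Probab. \textbf{13} (1985), 179--195.

\bibitem{DZ} D. Denisov and B. Zwart, \emph{On a theorem of Breiman and
a class of random difference equations}, J. Appl. Probab. \textbf{44}
(2007), 1031--1046.

\bibitem{DTW} C. Dombry, C. Tillier and O. Wintenberger, \emph{Hidden
regular variation for point processes and the single/multiple large
point heuristic}, arXiv:2102.06620.

\bibitem{HW} H. M. Hilden and L. J. Wallen, \emph{Some cyclic and
non-cyclic vectors of certain operators}, Indiana Univ. Math. J.
\textbf{23} (1974), 557--565.

\bibitem{HJ} J. Hoffmann-J\o rgensen, \emph{Sums of independent Banach
space valued random variables}, Studia Math. \textbf{52} (1974),
159--186.

\bibitem{HL} H. Hult and F. Lindskog, \emph{Regular variation for
measures on metric spaces}, Publ. Inst. Math. (Beograd) \textbf{80(94)}
(2006), 121--140.

\bibitem{HS} H. Hult and G. Samorodnitsky, \emph{Tail probabilities for
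infinite series of regularly varying random vectors}, Bernoulli
\textbf{14} (2008), 838--864.

\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy, \emph{Regularly
varying measures on metric spaces: hidden regular variation and hidden
jumps}, Probab. Surv. \textbf{11} (2014), 270--314.

\bibitem{MeS} T. Meinguet and J. Segers, \emph{Regularly varying time
series in Banach spaces}, arXiv:1001.3262.

\bibitem{MS} T. Mikosch and G. Samorodnitsky, \emph{The supremum of a
negative drift random walk with dependent heavy-tailed steps}, Ann.
Appl. Probab. \textbf{10} (2000), 1025--1064.

\bibitem{R02} S. I. Resnick, \emph{Hidden regular variation, second
order regular variation and asymptotic independence}, Extremes
\textbf{5} (2002), 303--336.

\bibitem{RR} S. I. Resnick and J. Roy, \emph{Hidden regular variation of
moving average processes with heavy-tailed innovations},
arXiv:1309.7909.

\bibitem{RBZ} C.-H. Rhee, J. Blanchet and B. Zwart, \emph{Sample path
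large deviations for L\'evy processes and random walks with regularly
varying increments}, Ann. Probab. \textbf{47} (2019), 3551--3605.

\bibitem{RdF} J. L. Rubio de Francia, \emph{Factorization theory and
$A_p$ weights}, Amer. J. Math. \textbf{106} (1984), 533--547.

\end{thebibliography}

\end{document}
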